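# Ranking Meets Classification at the Top

Claude

*Autonomous unpublished manuscript*

### Well-specified ranking from all pairs of a sample is polynomially equivalent to noise-free classification

**Abstract.** We study ranking when instances are drawn independently and every pair is shown once to a judge, who may prefer either instance or neither. We prove that a class of ranking functions is learnable in polynomial time if and only if its level sets are PAC learnable in polynomial time *without noise*. We assume that the class contains a Bayes-optimal ranking, and that the answers on different pairs are independent given the instances. We need no margin, no bound on the noise rate, and no restriction on which pairs are comparable. The learned function need not belong to the class.

The reduction uses the classification algorithm as a black box. If that algorithm needs $s$ examples to reach constant accuracy, then $\tilde O(s/\epsilon^2)$ instances give ranking regret $\epsilon$ in the separable case. This is optimal, up to logarithmic factors, among black-box reductions that make polynomially many calls. With noise, $\tilde O(s^2/\epsilon^8)$ instances suffice. As consequences, linear functions, nested halfspaces and real-valued decision lists can be learned in this model to within $\epsilon$ of the Bayes-optimal misranking error, in polynomial time and under every distribution.

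## 1 Introduction

Nadia is looking for an apartment, and wants new listings sorted according to her taste. She goes through a sample of listings two at a time. Sometimes she prefers one of the two, and sometimes she declines to compare them. She is also unreliable, and on some pairs her answer is hardly better than a coin flip. All we know is that some function $f$ describes her taste: whenever she is more likely to choose $x$ over $x'$ than the reverse, $f(x)>f(x')$.

Suppose we have an algorithm that learns which apartments are *acceptable*, meaning $f(x)>t$, from correctly labeled examples. It knows nothing about pairs, and one wrong label may ruin it. Can it be made to learn Nadia's ranking?

Rudin, Cortes, Mohri and Schapire [21] studied the deterministic form of this setting. The instances are drawn independently, and an arbitrary truth function marks some pairs as "crucial". They proved a margin bound and gave a ranking algorithm for this general problem. For the *bipartite* problem, where each instance is simply good or bad, they found that a classification algorithm already does the job. In the non-separable case, AdaBoost with a constant weak classifier minimizes RankBoost's objective. We ask how far such an equivalence goes beyond two classes, one loss function and one algorithm.

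Other reductions to classification use structure in the preferences. Those of Balcan et al. [3] and Kotłowski et al. [15] concern the bipartite problem, and that of Li and Lin [16] needs a rating for each instance. Ailon and Mohri [2] use a classifier on *pairs*, and need the misranking costs to obey a triangle inequality, which a general set of crucial pairs violates. Cohen, Schapire and Singer [9] allow general preferences, and show that finding the best order for a learned preference function is NP-hard. Clémençon, Lugosi and Vayatis [8] give sample bounds for empirical risk minimization, but no general efficient algorithm.

Even without noise, the obvious attempts fail. We could sort the sample consistently with the crucial pairs and label the upper half positive. But there are many consistent orders, and these labels need not resemble any level set of $f$. We could instead train a classifier on pairs. But its values on non-crucial pairs are arbitrary, and they can create cycles that we cannot resolve on new instances.

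Our approach starts at the top of the list. Consider the instances that lose many comparisons, and let $b$ be the best of them. Whatever beats $b$ lies above *all* of them. This gives a correctly labeled classification problem, and we can find it by trying every $b$. We solve it, remove the instances classified as positive, and repeat.

Noise is a more serious obstacle. Each pair is seen only once, and under our assumption the comparison probabilities cannot be estimated consistently [22]. The noisy sorting algorithms of Braverman and Mossel [7] and Makarychev et al. [18] assume an error rate bounded away from $1/2$. Hazan, Kale and Shalev-Shwartz [12] need no such assumption to predict comparisons nearly as well as the best order. All three works concern a fixed set of items, and do not learn a function of the features. We replace the answers by a graph of *forecasts* whose wrongly directed edges have small spectral norm across every level of $f$. The common in-neighbors of two suitable vertices are then labeled accurately enough for a classifier that tolerates no noise.

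Section 3 treats the separable case, and Section 4 extends the algorithm to noisy answers. Section 5 gives the equivalence, applies it to specific classes, and shows where the sampling assumptions are needed.

Our contributions are: 1) a reduction from separable ranking with arbitrary crucial pairs to classification of single instances, with a nearly matching black-box lower bound on the sample size, 2) an extension to arbitrary independent noise on pairs, provided the class contains a Bayes-optimal ranking, and 3) the resulting polynomial-time equivalence between ranking from all pairs and noise-free classification.

## 2 Notation

Instances $x_1,\dots,x_m$ are drawn iid from an unknown distribution $\mathcal D$ on $\mathcal X$. For each $i<k$ we observe an answer $Y_{ik}\in\{-1,0,1\}$. The value $1$ means that $x_i$ is preferred, $-1$ that $x_k$ is preferred, and $0$ that neither is. We set $Y_{ki}=-Y_{ik}$ and $Y_{ii}=0$.

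Given the instances, the answers for $i<k$ are independent, and the law of $Y_{ik}$ depends only on $(x_i,x_k)$. Its mean is $W_{ik}=W(x_i,x_k)$, where $W(x,x')=-W(x',x)$.

For a ranking function $g:\mathcal X\to\mathbb R$, let $S_g(x,x')=\operatorname{sgn}(g(x)-g(x'))\in\{-1,0,1\}$. If a tie counts as half an error, then $g$ contradicts the answer on a fresh pair with probability $\frac12\mathbb E(|Y|-WS_g)$. We define the *regret* and its empirical version by

$$
\operatorname{Reg}(g)=\tfrac12\,\mathbb E\big(|W|-WS_g\big),\qquad
\operatorname{Reg}_m(g)=\frac1{2m^2}\sum_{i,k}\big(|W_{ik}|-W_{ik}S_g(x_i,x_k)\big).
$$

Let $\mathcal F$ be a class of real functions on $\mathcal X$. The problem is *well-specified* for $\mathcal F$ if some $f\in\mathcal F$ has zero regret, that is,

$$
W(x,x')>0\ \Longrightarrow\ f(x)>f(x'). \tag{1}
$$

Such an $f$ is Bayes-optimal, since no prediction rule on pairs does better.

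A well-specified problem is *separable* if the answers are deterministic. Then $W(x,x')=\pi(x,x')-\pi(x',x)$, where $\pi$ is the indicator of the crucial pairs, and

$$
\operatorname{Reg}(g)=\mathbb E[\pi(1-S_g)]\ \ge\ \mathbb P\{\pi(x,x')=1,\ g(x)\le g(x')\}. \tag{2}
$$

The misranking probability of [21] is therefore at most $\operatorname{Reg}(g)/\mathbb E\pi$.

A *level set* of $\mathcal F$ is a classifier $1[f>t]$ with $f\in\mathcal F$ and $t\in\mathbb R$. A *learner with sample size $s$* is a possibly randomized algorithm $\mathcal L$ with the following property. For every distribution on $\mathcal X$ and every level set $c$, given $s$ iid examples labeled by $c$, it returns a classifier of error at most $1/8$ with probability at least $1/2$. On other inputs it may return any classifier. If it exceeds its time bound, we stop it and use a constant classifier.

We identify a directed graph on $\{1,\dots,m\}$ with its $0/1$ matrix $G$, and write $i\to k$ for an edge. The function $g$ *misranks* this edge if $g(x_i)\le g(x_k)$. The matrix norm $\|\cdot\|$ is the spectral norm, and $\circ$ is the entrywise product. Throughout, $m\ge2$ and $0<\epsilon,\delta\le1/2$. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements.

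## 3 A Reduction from Separable Ranking to Classification

We call a reduction *efficient* if its calls to $\mathcal L$, its evaluations of the returned classifiers, and its other steps number at most $\operatorname{poly}(m,\ln(1/\delta))$.

**Theorem 1.** *There is an efficient reduction with the following property. Let $\mathcal L$ be a learner with sample size $s$ for the level sets of $\mathcal F$. For every $\mathcal D$ and every separable problem for $\mathcal F$, if*

$$
m\ge C\,s\,\epsilon^{-2}\ln^2(m/\delta),
$$

*then with probability at least $1-\delta$ the reduction outputs $g$ with $\operatorname{Reg}(g)\le\epsilon$.*

We describe the algorithm in enough generality to use it again in Section 4.

### 3.1 Boosting with Capped Weights

We use a standard variant of AdaBoost in which no example may receive too much weight; see Barak, Hardt and Kale [4]. Its input is a list of $\ell\le2m$ labeled examples and a positive integer $\rho\le\ell$. Let $\mathcal K$ be the set of distributions on the list with all weights at most $1/\rho$. Put

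$$
T=\lceil7\log_2(2m)\rceil,\qquad R=\lceil3\ln(mT/\delta)\rceil .
$$

The margin $\mu_j$ of example $j$ is the number of classifiers kept so far that are right on it, minus the number that are wrong. In each of $T$ steps, the booster computes the distribution $d$ attaining

$$
\Psi(\mu)=\min_{d\in\mathcal K}\Big\{d\cdot\mu+\frac{\mathrm{KL}(d\,\|\,\text{uniform})}{\ln2}\Big\}.
$$

This is $d_j=\min\{1/\rho,\ z2^{-\mu_j}\}$, where $z$ is chosen to normalize $d$. The booster calls $\mathcal L$ on $s$ independent draws from $d$, and keeps the result if its $d$-weighted error is at most $1/4$. If $R$ attempts fail in one step, it gives up. After $T$ steps it returns the majority vote.

**Lemma 1.** *(i) If the booster returns a classifier, that classifier errs on at most $\rho-1$ examples of the list.*

*(ii) If some level set errs on at most $\rho/(8s)$ examples of the list, the booster gives up with probability at most $\delta/m$.*

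*Proof.* (i) A step changes $\mu$ by a vector $v\in\{-1,1\}^\ell$ with $d\cdot v\ge1/2$. By first-order optimality of $d$, the objective at any $d'\in\mathcal K$ is at least $\Psi(\mu)+\mathrm{KL}(d'\|d)/\ln2$. Also $d'\cdot v\ge d\cdot v-\|d'-d\|_1$. Pinsker's inequality now gives

$$
\Psi(\mu+v)\ge\Psi(\mu)+\frac12+\min_{y\ge0}\Big(\frac{y^2}{2\ln2}-y\Big)=\Psi(\mu)+\frac{1-\ln2}{2}.
$$

Since $\Psi(0)=0$, the final value exceeds $\log_2(2m)$. If $\rho$ examples had nonpositive margin, the uniform distribution on them would show that $\Psi\le\log_2(2m)$.

(ii) Let $c$ be the level set. The examples on which it errs have total weight at most $1/(8s)$. If we relabeled the $s$ draws by $c$, the learner would return a classifier within $1/8$ of $c$ with probability at least $1/2$. With probability at least $7/8$, relabeling changes nothing. Each attempt therefore succeeds with probability at least $3/8$, and $T(5/8)^R\le\delta/m$. ∎

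### 3.2 Ranking by Peeling

The algorithm takes a graph $G$ on the training set, numbers $\epsilon$ and $0<a\le m$, and positive integers $q,\rho$ satisfying

$$
q\le\rho\le1+\epsilon a/2. \tag{3}
$$

For a set $U$ of vertices, define

$$
B(U)=\{k\in U:\ k\text{ has at least }\epsilon m\text{ in-neighbors in }U\},
$$

$$
A(U,b,b')=\{i\in U:\ i\to b\text{ and }i\to b'\}.
$$

A *candidate* is a pair $b,b'\in B(U)$, possibly with $b=b'$, such that $|A(U,b,b')|\ge a$. Its *list* consists of the instances of $A(U,b,b')$ labeled $1$ and the instances of $B(U)$ labeled $0$. A vertex in both sets appears twice. By (3), the list has at least $\rho$ examples.

**Peeling.** Start with $U=\{1,\dots,m\}$. For rounds $j=1,2,\dots$:

1. If $|B(U)|<q$, stop.
2. Run the booster on the list of each candidate until it returns a classifier $c_j$. If it never does, fail.
3. Remove from $U$ every $i$ with $c_j(x_i)=1$.

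The output is $g(x)=-j$, where $j$ is the first round with $c_j(x)=1$, or the stopping round if there is none.

Ordering a graph by repeatedly removing vertices of small degree is familiar from acyclicity testing [5]. Here the removals are made by classifiers, so that the order extends to new instances.

Call $G$ *peelable* if, for every $U$ with $|B(U)|\ge q$, there is a candidate on whose list some level set errs at most $\rho/(8s)$ times. The algorithm may accept a different candidate, and so depart from the order of $f$. The next lemma shows that this does no harm.

**Lemma 2.** *If $G$ is peelable, then with probability at least $1-\delta$, Peeling stops after constructing at most $2m/a$ classifiers $c_j$, and its output misranks at most $3\epsilon m^2$ edges.*

*Proof.* By Lemma 1(i) and (3), each accepted classifier removes at least $a-(\rho-1)\ge a/2$ vertices. Hence at most $2m/a$ are accepted. Each removes at least one vertex, so Step 2 is run at most $m$ times. By Lemma 1(ii), the probability of ever failing is at most $\delta$.

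Suppose $i\to k$ is misranked. Consider the round in which $k$ is removed, or the stopping round if $k$ is never removed. At the start of that round, $i$ is still in $U$. If $k\notin B(U)$, there are fewer than $\epsilon m$ such edges into $k$.

If $k\in B(U)$, there are at most $m$ such edges. This case occurs for at most $\rho-1$ vertices per accepted classifier, and for at most $q-1$ vertices in the stopping round. The total is at most

$$
\epsilon m^2+\frac{2m}{a}(\rho-1)m+(q-1)m\le3\epsilon m^2 .\qquad ∎
$$

The output is determined by a small part of the sample. A compression argument, given in Appendix A, yields the following bound.

**Lemma 3.** *With probability at least $1-\delta$, if Peeling outputs a function $g$, then*

$$
\operatorname{Reg}(g)\le10\operatorname{Reg}_m(g)+\frac{C\,s\ln^2(m/\delta)}{a}.
$$

*This holds however $G$ is obtained from the data.*

*Proof (of Theorem 1).* Let $G$ be the graph of crucial pairs, and take $a=\epsilon m$ and $q=\rho=1$.

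Given $U$ with $B(U)\ne\emptyset$, choose $b\in B(U)$ maximizing $f(x_b)$, and put $t=f(x_b)$. The set $A(U,b,b)$ has at least $\epsilon m$ elements, and $f>t$ on it by (1). On $B(U)$ we have $f\le t$. Thus $1[f>t]$ makes no error on this list, and $G$ is peelable.

A misranked edge contributes at most $2/m^2$ to $\operatorname{Reg}_m$, and other pairs contribute nothing. Lemma 2 therefore gives $\operatorname{Reg}_m(g)\le6\epsilon$. By Lemma 3 and the assumption on $m$, we have $\operatorname{Reg}(g)\le61\epsilon$ with probability at least $1-2\delta$. Rescaling $\epsilon$ and $\delta$ proves the theorem. ∎

This proof also connects the two halves of [21]. Suppose $f$ is a convex combination of binary weak rankers with ranking margin $\theta$. Then $f-t-\theta/2$ classifies the list above with margin $\theta/2$. So ordinary AdaBoost, given the weak rankers and the constant classifiers, fits this list in $O(\theta^{-2}\ln m)$ iterations. It can serve in Step 2 for any set of crucial pairs, bipartite or not.

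### 3.3 A Lower Bound for Black-Box Reductions

Boosting $\mathcal L$ gives classification error $\epsilon$ from $\tilde O(s/\epsilon)$ examples. Theorem 1 pays another factor of $1/\epsilon$. We show that a general reduction with few calls must pay it.

A *black-box reduction* sees the answers $Y_{ik}$. It may adaptively call $\mathcal L$ on lists of training instances, with labels of its own choice, and evaluate the returned classifiers on the training instances. It outputs a ranking function whose value at $x$ is determined by the values of those classifiers at $x$. It may be randomized, and its computation is otherwise unrestricted. Peeling has this form.

**Theorem 2.** *Suppose $C\ln(2N)\ln(2m)\le s\le m$. For every black-box reduction that uses $m$ instances and at most $N$ calls, there are a class $\mathcal F$, a learner with sample size $s$ for its level sets, and a separable problem for $\mathcal F$, such that with probability at least $1/4$,*

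$$
\operatorname{Reg}(g)\ge\frac1C\sqrt{\frac{s}{m\ln(2N)}} .
$$

The proof is in Appendix B. With polynomially many calls, the sample size in Theorem 1 is thus optimal up to logarithmic factors.

## 4 Ranking from Noisy Comparisons

**Theorem 3.** *There is an efficient black-box reduction with the following property. Let $\mathcal L$ be a learner with sample size $s$ for the level sets of $\mathcal F$. For every $\mathcal D$ and every well-specified problem for $\mathcal F$ in the model of Section 2, if*

$$
m\ge C\,s^2\epsilon^{-8}\ln^3(m/\delta),
$$

*then with probability at least $1-\delta$ the reduction outputs $g$ with $\operatorname{Reg}(g)\le\epsilon$.*

In Section 4.1 we construct a graph from the answers. In Section 4.2 we show that it is peelable.

### 4.1 Forecasting the Crucial Pairs

We split each pair between its two directions, with weights $\sigma_{ik}+\sigma_{ki}=1$. We seek a split for which $\sigma\circ W$ is spectrally close to a $0/1$ matrix $G$. This is useful because $\sigma\circ W$ is nonpositive on every entry directed against $f$, so $G$ cannot have much weight there.

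**Lemma 4.** *Suppose $m\ge4\ln(3m/\delta)$. From $Y$ one can efficiently compute a $0/1$ matrix $G$ and a nonnegative matrix $\sigma$, both with zero diagonal, such that $\sigma_{ik}+\sigma_{ki}=1$ for $i\ne k$ and, with probability at least $1-\delta$,*

$$
\|G-\sigma\circ W\|\le\nu:=8\sqrt{m\ln(3m/\delta)} . \tag{4}
$$

The construction follows the principle of defensive forecasting [24]: make each forecast so that no outcome can increase a potential. The potential is a matrix exponential, as in matrix concentration inequalities [1, 23] and online matrix prediction [12].

*Proof.* Condition on the instances. For an $m\times m$ matrix $M$, write

$$
\overline M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.
$$

Its largest eigenvalue is $\|M\|$. For a pair $e=\{i,k\}$, let $P_e$ be the projection onto coordinates $i,k,m+i,m+k$. Then $\sum_eP_e=(m-1)I$. Put $L=\ln(3m/\delta)$ and $\lambda=\frac12\sqrt{L/m}\le\frac14$.

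*One step of the potential.* Let $\Delta$ be supported on entries $(i,k)$ and $(k,i)$, each of absolute value at most $2$. Then $\|\overline\Delta\|\le2$ and $P_e\overline\Delta=\overline\Delta P_e=\overline\Delta$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,

$$
\exp(\lambda\overline\Delta-4\lambda^2P_e)\preceq I+\lambda\overline\Delta .
$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{Z+Z'}\le\operatorname{tr}(e^Ze^{Z'})$ for symmetric $Z,Z'$. It gives

$$
\operatorname{tr}\exp(Z+\lambda\overline\Delta-4\lambda^2P_e)\le\operatorname{tr}e^Z+2\lambda(\Gamma_{ik}\Delta_{ik}+\Gamma_{ki}\Delta_{ki}), \tag{5}
$$

where $\Gamma$ is the upper right block of $e^Z$.

*The forecasts.* Start with $Z=0$ and process the pairs in a fixed order. Before reading the answer on $\{i,k\}$, compute $\Gamma$ and proceed as follows.

- If $\Gamma_{ik}>0$, set $G_{ik}=\sigma_{ik}=1$ and $G_{ki}=\sigma_{ki}=0$.
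- Otherwise, if $\Gamma_{ki}>0$, do the same with $i$ and $k$ exchanged.
- Otherwise, set $G_{ik}=G_{ki}=0$, and choose the split so that $\sigma_{ik}\Gamma_{ik}=\sigma_{ki}\Gamma_{ki}$. This is possible because both entries of $\Gamma$ are nonpositive.

Now read the answer. Let $\Delta$ consist of the two new entries of $\sigma\circ Y-G$, and add $\lambda\overline\Delta-4\lambda^2P_e$ to $Z$.

In the first case, the last bracket in (5) equals $\Gamma_{ik}(Y_{ik}-1)\le0$. The second case is symmetric. In the third case, the bracket is $Y_{ik}(\sigma_{ik}\Gamma_{ik}-\sigma_{ki}\Gamma_{ki})=0$. So $\operatorname{tr}e^Z$ never increases from its initial value $2m$.

To run in polynomial time, we apply the rule to rational approximations of $\Gamma$ with entrywise error at most $m^{-2}$. A step then increases the trace by at most $2m^{-2}$, so the final trace is at most $3m$.

At the end, $Z=\lambda\,\overline{\sigma\circ Y-G}-4\lambda^2(m-1)I$. Its largest eigenvalue is at most $\ln(3m)\le L$. Hence

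$$
\|\sigma\circ Y-G\|\le4\lambda m+L/\lambda=4\sqrt{mL}.
$$

*The noise.* Apply (5) to a second process, whose increments $\Delta$ are the new entries of $\sigma\circ(Y-W)$. The split of a pair depends only on earlier answers, so these increments have conditional mean zero. The expected final trace is therefore at most $2m$. By Markov's inequality, it is at most $2m/\delta$ with probability at least $1-\delta$. On this event the same calculation gives $\|\sigma\circ(Y-W)\|\le4\sqrt{mL}$. Adding the two bounds proves (4). ∎

The graph $G$ may have cycles, but it has the two properties we need.

**Lemma 5.** *Assume (1) and (4).*

*(i) For every $t$, the submatrix of $G$ with rows $\{i:f(x_i)\le t\}$ and columns $\{k:f(x_k)\ge t\}$ has norm at most $\nu$.*

*(ii) If $g$ misranks at most $\beta m^2$ edges of $G$, then*

$$
\operatorname{Reg}_m(g)\le2\beta+2\nu\lceil\log_2m\rceil/m .
$$

*Proof.* (i) On this submatrix $W\le0$, so $0\le G\le G-\sigma\circ W$ entrywise. The spectral norm is monotone on entrywise nonnegative matrices, and passing to a submatrix does not increase it.

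(ii) Regard $S_f$ and $S_g$ as $m\times m$ matrices, and write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. We first show that, for every matrix $M$ and every ranking function $g$,

$$
|\langle M,S_g\rangle|\le\|M\|\,m\lceil\log_2m\rceil . \tag{6}
$$

This is the usual dyadic decomposition of a triangular matrix; compare [12]. Arrange the distinct sample values of $g$, in order, as the leaves of a balanced binary tree. Each internal node divides its instances into an upper set $P$ and a lower set $Q$. The matrix $S_g$ is the sum over nodes of $1_P1_Q^\top-1_Q1_P^\top$. A node contributes at most $2\|M\|\sqrt{|P||Q|}\le\|M\|(|P|+|Q|)$ in absolute value. Nodes at the same depth are disjoint, which proves (6).

Since $W=\sigma\circ W-(\sigma\circ W)^\top$, the matrix $M=W-(G-G^\top)$ has norm at most $2\nu$. By (1),

$$
2m^2\operatorname{Reg}_m(g)=\langle W,S_f-S_g\rangle=2\langle G,S_f-S_g\rangle+\langle M,S_f-S_g\rangle .
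$$

On an edge of $G$, the entry of $S_f-S_g$ is at most $2$ if $g$ misranks the edge, and at most $0$ otherwise. So the first term is at most $4\beta m^2$. By (6), the second is at most $4\nu m\lceil\log_2m\rceil$. ∎

### 4.2 Peeling with Two Anchors

In the separable case we used the in-neighbors of the single best vertex of $B(U)$. Lemma 5(i) says nothing useful about a single column. It does control a sum of *squared* degrees into a set of columns, and squared degrees count common neighbors of two vertices. This is why candidates are pairs. The argument is a form of dependent random choice [11].

**Lemma 6.** *Assume (1) and (4). Then $G$ is peelable with*

$$
q=\lceil\nu/\epsilon\rceil,\qquad a=\epsilon^2m/2,\qquad\rho=24sq .
$$

*Proof.* Suppose $|B(U)|\ge q$. Let $H$ consist of $q$ vertices of $B(U)$ with the largest values of $f$, and let $t$ be the smallest of these values. Define

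$$
V=\{i\in U:f(x_i)\le t\},\qquad n_i=|\{b\in H:i\to b\}| .
$$

By the definition of $B(U)$, we have $\sum_{i\in U}n_i\ge q\epsilon m$.

Choose $b,b'$ independently and uniformly from $H$, and write $A=A(U,b,b')$. A vertex $i\in U$ belongs to $A$ with probability $n_i^2/q^2$. Cauchy–Schwarz gives

$$
\mathbb E|A|=q^{-2}\sum_{i\in U}n_i^2\ge\epsilon^2m .
$$

Applying Lemma 5(i) to the indicator vector of $H$ gives

$$
\mathbb E|A\cap V|=q^{-2}\sum_{i\in V}n_i^2\le\nu^2/q\le\epsilon^2q .
$$

Consequently, some choice of $b,b'$ satisfies

$$
|A|-\frac{m}{2q}|A\cap V|\ge\frac{\epsilon^2m}{2}.
$$

For this choice $|A|\ge a$, and $|A\cap V|\le2q$ because $|A|\le m$.

On the positive examples of its list, $1[f>t]$ errs only on $A\cap V$. On the negative examples it errs only within $H$. It therefore makes at most $3q=\rho/(8s)$ errors. ∎

*Proof (of Theorem 3).* Construct $G$ by Lemma 4, and run Peeling with the parameters of Lemma 6. For large enough $C$, the assumption on $m$ gives $m\ge4\ln(3m/\delta)$ and

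$$
\rho\le\frac{48s\nu}{\epsilon}\le\frac{\epsilon^3m}{4}=\frac{\epsilon a}{2},\qquad
\frac{2\nu\lceil\log_2m\rceil}{m}\le\epsilon .
$$

In particular, (3) holds.

With probability at least $1-3\delta$, the conclusions of Lemmas 4, 2 and 3 all hold. Then $g$ misranks at most $3\epsilon m^2$ edges, so $\operatorname{Reg}_m(g)\le7\epsilon$ by Lemma 5(ii). Lemma 3 and the assumption on $m$ give $\operatorname{Reg}(g)\le71\epsilon$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

We do not claim that the exponents in Theorem 3 are optimal. It is open whether an efficient reduction can handle noise with a sample nearly linear in $s$.

## 5 The Equivalence of Ranking and Classification

Let instances be encoded by $n$ bits. Here "learnable" means learnable under every distribution in time $\operatorname{poly}(n,1/\epsilon,1/\delta)$, with any polynomial-time computable function allowed as output. A ranking algorithm sees the answers on all pairs of its sample, as in Section 2, and must reach regret $\epsilon$ with probability $1-\delta$.

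**Theorem 4.** *For any sequence of classes $\mathcal F_n$ of real functions on $\{0,1\}^n$, the following are equivalent.*

1. *The level sets of $\mathcal F_n$ are PAC learnable without noise.*
2. *Well-specified ranking problems for $\mathcal F_n$, with independent noise on pairs, are learnable.*
3. *Separable ranking problems for $\mathcal F_n$, with arbitrary crucial pairs, are learnable.*
4. *Bipartite problems $\pi(x,x')=c(x)(1-c(x'))$, where $c$ is a level set of $\mathcal F_n$, are learnable.*

*Proof.* Theorem 3 shows that 1 implies 2. Statements 3 and 4 are successive special cases of 2. It remains to derive 1 from 4, by the usual choice of a threshold.

Examples labeled by $c$ determine $\pi$ on all their pairs. Use the ranking algorithm to find $g$ with regret at most $\epsilon^2$. If $\mathbb P\{c=1\}\le\epsilon$, the constant classifier $0$ has error at most $\epsilon$. Otherwise, let $t$ be the smallest value of $g$ with $\mathbb P\{c=1,g\le t\}>\epsilon$. By (2),

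$$
\mathbb P\{c=1,g\le t\}\cdot\mathbb P\{c=0,g\ge t\}\le\epsilon^2,
$$

so $\mathbb P\{c=0,g\ge t\}\le\epsilon$. The choice of $t$ gives $\mathbb P\{c=1,g<t\}\le\epsilon$.

In either case, some threshold of $g$ has error at most $2\epsilon$. Minimizing empirical error over thresholds on $O(\epsilon^{-2}\ln(1/\delta))$ fresh examples finds one with error at most $3\epsilon$, with probability at least $1-\delta$. ∎

Classical noise-free algorithms now become ranking algorithms.

**Corollary 1.** *In the model of Section 2 on $\{0,1\}^n$, suppose $f$ satisfies (1). Under every distribution, regret $\epsilon$ can be reached with probability $1-\delta$:*

*(a) in polynomial time, if every level set of $f$ is a halfspace;*

*(b) in polynomial time, if $f$ is a decision list with real outputs whose tests are conjunctions of bounded size;*

*(c) in time $\operatorname{poly}(n^{\log_2(2L)},1/\epsilon,1/\delta)$, if $f$ is a decision tree with at most $L$ real-valued leaves.*

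*Proof.* The level sets are, respectively, halfspaces, Boolean decision lists and Boolean decision trees with at most $L$ leaves. Halfspaces are learnable in polynomial time by linear programming [6], and such decision lists by Rivest's algorithm [20]. The trees are learnable to constant accuracy in time $n^{O(\log 2L)}$ [10]. Apply Theorem 3. ∎

Part (a) includes linear functions with no margin. The halfspaces need not be parallel, so it also includes ratios of linear functions with positive denominator, and nested halfspaces in the sense of Kalai [14].

Two examples show where the sampling model matters.

*The instances must be sampled independently of each other.* On $\{1,\dots,K\}\times\{0,1\}$, consider the functions $f(i,z)=2i+(z\oplus\beta_i)$ with $\beta\in\{0,1\}^K$. Each level set is given by two thresholds on $i$, so there is a learner with constant sample size. Now suppose training and test pairs have the form $((i,0),(i,1))$ with $i$ uniform. Each comparison reveals one bit of $\beta$, so $\Omega(K)$ comparisons are needed for small constant error, even without noise.

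*With noise, instances must be reused, unless noisy parities are easy.* Let $f$ be a $\{0,1\}$-valued parity on $\{0,1\}^n$, and add one instance $*$ with $f(*)=1/2$. The level sets are learnable by Gaussian elimination. Give $*$ probability $1/2$, and spread the rest uniformly. Let comparisons with $*$ be wrong with a fixed probability below $1/2$, and let all other answers be $0$.

Disjoint training pairs can be simulated from noisy parity examples. A ranking function with small regret predicts the parity through the sign of $g(x)-g(*)$. Efficient ranking from disjoint pairs would thus learn parities with noise, whereas Theorem 3 solves the same ranking problem from all pairs. For linear functions, taking $*$ to be the origin similarly embeds the problem of learning halfspaces to optimal error under Massart noise. That problem has superpolynomial statistical query lower bounds [19].

## A Proof of Lemma 3

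We combine sample compression [17] with Hoeffding's treatment of U-statistics [13].

Peeling makes at most $N_0=m^3TR$ calls to $\mathcal L$. Draw their random seeds in advance, independently of the data, and condition on them. A call is described by $s$ training indices, $s$ labels, and the number of its seed.

Each accepted classifier removes at least $a/2$ vertices, so the output is determined by a sequence of at most $J=\lfloor2m/a\rfloor T$ calls. The number of possible descriptions is at most

$$
D=\big((2m)^sN_0+1\big)^J .
$$

If $m<10$ or $sJ>m/2$, the claimed bound is at least $1$ for large enough $C$, and there is nothing to prove.

Otherwise, fix a description and condition on the instances that it names. This fixes a function $g$. The remaining $m'\ge m/2$ instances are iid. Let $\widehat r$ be the average of $\frac12(|W|-WS_g)$ over their distinct pairs. This kernel is symmetric, takes values in $[0,1]$, and has mean $\operatorname{Reg}(g)$.

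The statistic $\widehat r$ is an average, over permutations, of means of $\lfloor m'/2\rfloor\ge m/5$ independent terms. By Jensen's inequality, its moment generating function is at most that of one such mean. The multiplicative Chernoff bound therefore gives

$$
\mathbb P\{\widehat r\le\operatorname{Reg}(g)/2\}\le\exp\big(-m\operatorname{Reg}(g)/40\big).
$$

The kernel is nonnegative and $m'(m'-1)\ge m^2/5$, so $\widehat r\le5\operatorname{Reg}_m(g)$. By a union bound, with probability at least $1-\delta$ every described function satisfies

$$
\operatorname{Reg}(g)\le10\operatorname{Reg}_m(g)+\frac{40\ln(D/\delta)}{m}.
$$

Finally, $J\le2mT/a$, $T=O(\ln m)$, $\ln N_0=O(\ln(m/\delta))$ and $a\le m$. The last term is thus at most $Cs\ln^2(m/\delta)/a$. ∎

## B Proof of Theorem 2

The problem will contain many small groups of crucial pairs. The learner lets the reduction repair any group, but each repair also moves some unseen instances to a costly position.

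Set

$$
r=\lceil\log_2(24N)\rceil,\qquad u=\lfloor s/(24r)\rfloor,\qquad K=\lfloor\sqrt{m/u}\rfloor .
$$

The hypothesis gives $\ln(3m)\le u\le m$. Hence $K\ge1$ and $Ku\le m$.

**The problem.** Let $\mathcal D$ be uniform on $[0,1]$, divided into the following cells:

- *main cells* $P_j,Q_j$ for $j\le K$, each of mass $1/(4K)$;
- their *shadows* $P_{jl},Q_{jl}$ for $l\le u$, each of mass $1/(8m)$;
- one cell $M$ with the remaining mass, which is at least $1/4$.

The crucial pairs are those in $P_j\times Q_j$, in $Q_{jl}\times M$, and in $M\times P_{jl}$.

Define $f_0$ to be $1$ on each $P_j$ and its shadows, $2$ on $M$, and $3$ on each $Q_j$ and its shadows. We obtain $f$ from $f_0$ by tossing a fair coin for each $j$. On heads, we move $P_j$ up to the value $4$. On tails, we move $Q_j$ down to the value $0$. Shadows never move.

The problem is separable for $\mathcal F=\{f\}$, and the training data do not depend on the coins. It suffices to consider the six thresholds $t\in\{-1,0,\dots,4\}$.

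**The learner.** On a labeled list, it proceeds as follows.

1. Search, in a fixed order, for a threshold $t$ and a set $\Lambda$ of at most $r$ main cells such that $1[f_0>t]$, flipped on $\Lambda$, agrees with the list. If one is found, return this classifier, flipped also on every shadow of a cell in $\Lambda$ that contains no listed instance.
2. Otherwise, return a level set of $f$ that agrees with the list, if there is one.
3. Otherwise, return the constant $0$.

On a list labeled by a level set of $f$, the output agrees with the list. It belongs to a fixed class $\mathcal H$ with

$$
|\mathcal H|\le6(2K+1)^r2^{ru}+7 .
$$

Since $u\ge\ln(3m)$ and $r\ge5$, we have $\ln(2|\mathcal H|)\le3ru\le s/8$. Under any distribution, the probability of returning a classifier with error above $1/8$ is at most $|\mathcal H|(7/8)^s\le1/2$. So this is a learner with sample size $s$.

**The coins stay hidden.** Fix a list on which Step 1 fails, and fix $t$. Let $\Lambda_t$ be the set of cells containing a listed instance whose label differs from $1[f_0>t]$.

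Suppose $1[f>t]$ agrees with the list. Then every cell of $\Lambda_t$ is a main cell that was moved, and $1[f_0>t]$ flipped on $\Lambda_t$ also agrees with the list. Because Step 1 failed, $|\Lambda_t|>r$. The probability that more than $r$ specified cells were all moved is at most $2^{-r}$. Thus Step 2 succeeds on this list with probability at most $6\cdot2^{-r}$.

Now run the reduction with a modified learner that skips Step 2. This run is independent of the coins. It coincides with the true run except with probability at most $6N2^{-r}\le1/4$.

**The regret of the modified run.** Call $(j,l)$ *unseen* if neither $P_{jl}$ nor $Q_{jl}$ contains a training instance. Let $u_j$ count the indices $l$ for which $(j,l)$ is unseen.

Every returned classifier is constant on each cell. For unseen $(j,l)$, it takes the same value on $P_{jl}$ as on $P_j$, and the same value on $Q_{jl}$ as on $Q_j$. The output $g$ inherits these properties.

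Fix $j$. If $g(P_j)\le g(Q_j)$, then $g$ misranks $P_j\times Q_j$, whose mass is

$$
\frac1{16K^2}\ge\frac{u_j}{32m}.
$$

Otherwise, either $g(Q_j)\le g(M)$ or $g(M)\le g(P_j)$. For every unseen $(j,l)$, the function $g$ then misranks $Q_{jl}\times M$ or $M\times P_{jl}$. Each has mass at least $1/(32m)$. Summing over $j$ and using (2),

$$
\operatorname{Reg}(g)\ge\frac1{32m}\sum_ju_j .
$$

Each $(j,l)$ is seen with probability at most $1/4$. By Markov's inequality, $\sum_ju_j\ge Ku/2$ with probability at least $1/2$. Hence, with probability at least $1/4$, the true run has

$$
\operatorname{Reg}(g)\ge\frac{Ku}{64m}\ge\frac1{128}\sqrt{\frac um}\ge\frac1C\sqrt{\frac{s}{m\ln(2N)}} .
$$

This probability is an average over the coins, so it is at least $1/4$ for some fixed choice of them. ∎
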